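# Hesitation Reveals Risk: Dynamical Distance Learning with a Wait Action in Finite Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamical distance is learned by regressing the time elapsed between a state and a goal that was later reached. Failed attempts supply no label, so the distance can be small at a state from which the agent almost always fails. We show that one extra action, which waits in place and can be simulated by the learner, limits this optimism to a constant factor. We consider finite Markov decision processes with one goal, on-policy distances that are evaluated at every state and capped at the mean episode length $L$, and a discount horizon $H\le L$. For a class of time budgets that includes fixed and geometric ones, every equilibrium of dynamical distance learning with waiting has true expected time, failures included, at most 14 times the learned distance. For geometric budgets and $H\ll L$ the factor is $e+o(1)$, and $e$ is optimal. If in addition some policy has expected cost at most $D$ and relaxation time $m$ in a region, and $m+D^2/L\ll H\ll D$, then equilibria of vanishing tolerance have true cost at most $(e+o(1))D$ there. Both lower limits on $H$ are necessary up to constants. Without waiting, the success probability can be arbitrarily small. Finally, a damped iteration with exact evaluation converges to an equilibrium of any positive tolerance when the state includes a move counter.

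## 1 Introduction

Elapsed time is a convenient source of supervision for goal reaching, because every trajectory records how long the agent took to get from one state to another. Dynamical distance learning (DDL; Hartikainen et al., 2020) fits these times by regression and uses the negative fitted distance as a reward. Its authors prove that this leads to shortest paths when the dynamics are deterministic. They also identify the obstacle in stochastic environments. The distance is conditioned on arrival, so a gamble that occasionally succeeds at once looks like an excellent shortcut. Their remedy is to minimize the distance accumulated along the trajectory. Later work has largely moved to other estimators, on the grounds that a time conditioned on success does not reveal the probability of success (Akella et al., 2023; Myers et al., 2024; Bohlinger & Peters, 2026).

In this paper, we show that this objection, although correct for a fixed policy, does not apply to the policies at which DDL comes to rest, provided that the agent can wait. An agent that is rewarded for being close to the goal prefers standing in front of a gamble to taking it. It therefore hesitates. Hesitation lengthens the successful trajectories, and the regression records the delay. At equilibrium, the probability of failure has been converted into elapsed time.

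Waiting places no requirement on the environment. The learner can repeat its current observation and advance its own clock without sending an action.

Our results concern finite environments, a single goal, and capped on-policy distances evaluated at every state. With waiting and a discount horizon no longer than the mean episode length, the learned distance at any equilibrium bounds the true cost up to a universal constant, however noisy or irreversible the dynamics are (Theorem 1). For geometric episode lengths and short discount horizons the best constant is $e$. The learned distance is also nearly as small as the cost of a comparison policy, under explicit conditions that allow the discount horizon to be much shorter than the task (Theorem 2). With exact evaluation and a move counter, damped DDL converges to an approximate equilibrium (Theorem 3). Matching examples show that the wait action, the constant $e$ and the lower limits on the horizon are all needed (Theorem 4).

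## 2 Related Work

Goal-reaching distances go back to Kaelbling (1993). The closest work to ours is Hartikainen et al. (2020), from which we take the conditional distance, the cumulative objective and the example in Section 4.3. Their argument that accumulation discourages risk treats the distance as an unconditional expectation. We show that, once the conditioning is retained, accumulation can fail even with a discount horizon quadratic in the length of a safe path. Durugkar et al. (2021) show that accumulating unconditional hitting times is risk averse, and optimal in deterministic environments. Efroni et al. (2018) place a value function in the reward of a problem with a shorter horizon and prove convergence to an optimal policy. In both analyses the underlying value is free of the conditioning studied here.

Several methods avoid the bias by estimating something else, such as arrival distributions (Akella et al., 2023), occupancy ratios (Myers et al., 2024), or hazards fitted with censored episodes (Nguimatsia-Tiofack et al., 2026; Bohlinger & Peters, 2026). With exact estimates, such quantities can support optimal control. Our question is what can be achieved when the regression uses arrival times alone. Methods that imitate successful trajectories have a related bias (Paster et al., 2022), and Štrupl et al. (2025) prove near-optimality for them when the dynamics are close to deterministic. We know of no earlier constant-factor guarantee for success-conditioned distances under general stochastic dynamics.

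Conditioning makes an objective time inconsistent. Nutz & Zhang (2020) study the resulting equilibria in stopping problems, and Christensen & Lindensjö (2020) study randomized stopping under time inconsistency. The hesitation in our equilibria is randomization of this kind, and our contribution is to show that it controls the bias. We borrow our damped update from Kakade & Langford (2002), and the finite penalty for failure in our benchmark from Kolobov et al. (2012).

## 3 Preliminaries

We consider a Markov decision process with a finite state space $\mathcal S$, finite nonempty action sets and an absorbing goal $g$. Policies are stationary and may be randomized. For a function $F$ on states, $P_aF(s)$ and $P_\pi F(s)$ denote its expectation after one step under action $a$ or policy $\pi$. Let $T\in\{0,1,\dots,\infty\}$ be the hitting time of $g$.

An attempt has a time budget $\zeta\in\{1,2,\dots\}$, independent of the trajectory, with mean $L\ge2$. Write $w(t)=\Pr(\zeta\ge t)$ and $w(\infty)=0$. We assume throughout that the expected remaining budget never exceeds $L$:

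$$\sum_{k>t}w(k)\le L\,w(t+1)\qquad(t\ge0).\tag{1}$$

This holds for a fixed budget, for a uniform budget on $\{1,\dots,2L-1\}$, and for the *geometric* budget $w(t)=\beta^{t-1}$, $t\ge1$, where $\beta=1-1/L$. The success probability and the *true cost* of a policy are

$$h(s)=\Pr\nolimits_s(T\le\zeta),\qquad J(s)=\mathbb E_s[\min(T,\zeta)].$$

A failed attempt is charged its whole budget. By (1), $1-h\le J/L$ (see Appendix A), so every bound on $J$ also bounds the probability of failure.

## 4 Dynamical Distance Learning with Waiting

DDL alternates between evaluating the distance of the current policy and improving the policy against that distance. We describe both steps and then add the wait action.

### 4.1 Dynamical Distance Functions

The dynamical distance of $\pi$ is

$$d(s)=\mathbb E_s[T\mid T\le\zeta]=\frac{u(s)}{h(s)},\qquad u(s)=\mathbb E_s\big[T\,\mathbf 1\{T\le\zeta\}\big],$$

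with $d(s)=\infty$ if $h(s)=0$. Suppose that episodes end with probability $1/L$ after each step, and that every visit preceding arrival at $g$ is labeled with the time remaining until arrival. Then $d$, with the geometric budget, is exactly the least-squares target. A fixed budget corresponds to regression on rollouts of length $L$ from each state. Hartikainen et al. weight a pair of states according to its position in the episode, which we do not model.

### 4.2 Distance Evaluation

We cap the distance at $L$, and use the same value where the goal is never reached. For a tolerance $\varepsilon\in[0,1]$, we allow any estimate $\hat d$ with $\hat d(g)=0$ and

$$\min(d,L)\le\hat d\le L,\qquad h\hat d\le u+\varepsilon.\tag{2}$$

At $\varepsilon=0$ this forces $\hat d=\min(d,L)$. For $\varepsilon>0$, one such estimate is the regularized distance

$$\hat d(s)=\min\Big\{L,\ \frac{u(s)+\varepsilon}{h(s)}\Big\}\qquad(s\ne g).\tag{3}$$

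### 4.3 Policy Improvement

For a discount $\gamma\in[0,1)$, let $H=1/(1-\gamma)$. The normalized cumulative distance is

$$V(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\hat d(s_t).$$

As in DDL, this expectation uses the true dynamics and is not conditioned on success. We add to every state an action *wait*, which takes one time step and leaves the state unchanged. The other actions are called *ordinary*. Deleting the waits can only shorten a trajectory, so our upper bounds on $J$ also hold when only real steps are counted.

**Definition.** A pair $(\pi,\hat d)$ satisfying (2) is an *$\varepsilon$-equilibrium* if, at every state,

$$P_\pi V\le P_aV+\varepsilon\ \text{ for all ordinary }a,\qquad P_\pi V\le V.\tag{4}$$

The second inequality says that waiting is no improvement. It is omitted when there is no wait action. An *exact* equilibrium has $\varepsilon=0$. For $\gamma>0$ this means that $\pi$ is optimal for the reward $-\hat d$ computed from $\pi$ itself, which is the fixed-point condition of DDL. For $\gamma=0$ it means that $\pi$ descends $\hat d$ greedily.

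Consider the risky state in the example of Hartikainen et al. Its one ordinary action reaches $g$ with probability $q$ and a dead end otherwise, so its distance is 1 for every $q>0$. Taking the action has value $(1-q)L$. If this exceeds 1, the agent would rather wait. It cannot wait forever, since the distance would then be $L$. With a geometric budget, it randomizes so that the learned distance is exactly $(1-q)L$ (Appendix D), which is the expected penalty for failing.

In general environments this calculation does not compose. Waiting at one state changes the weights that conditioning gives to all paths through it, and the distances elsewhere can move in either direction. Section 5 controls the combined effect.

### 4.4 Algorithm Summary

**Algorithm 1** (damped DDL with waiting). Fix $\varepsilon\in(0,1]$ and any policy $\pi_0$. Draw $\xi(s,a)$ independently and uniformly from $[0,\varepsilon]$ for ordinary actions, and set $\xi(s,\text{wait})=0$. For $k=0,1,\dots$:

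1. Evaluate the distance (3) and the cumulative distance $V_k$ of $\pi_k$.
2. At each state, choose $a_k(s)$ minimizing $P_aV_k(s)+\xi(s,a)$, with a fixed rule for ties.
3. Set $\pi_{k+1}(a\mid s)=(1-\alpha_k)\pi_k(a\mid s)+\alpha_k\mathbf 1\{a=a_k(s)\}$, where $\alpha_k=1/(k+2)$.

A *move counter* of size $N$ replaces each non-goal state $s$ by pairs $(s,n)$, where $n\le N$ counts the ordinary actions taken so far. At $n=N$ the agent can only wait. Like waiting, the counter is internal to the learner.

## 5 Guarantees

### 5.1 Learned Distances Bound the True Cost

Our main result makes no assumption on the transition probabilities.

**Theorem 1.** *Let $H\le L$. In every finite environment with a wait action, every $\varepsilon$-equilibrium satisfies the following at every state.*

1. *$J\le 2u+12V\le14\,\hat d$.*
2. *If the budget is geometric, then*
$$J\le\frac{e}{1-(H-1)/L}\;\hat d.$$

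The proof is in Appendix A. Waiting makes $V$ a supermartingale under the true dynamics. We combine $V$ with quantities that describe the successful trajectories, and examine the state at which the combination is smallest. For the constant $e$, we follow this minimum along a one-parameter family of combinations.

### 5.2 Equilibria Reach the Goal Quickly

It remains to show that the learned distance is small when the task is easy. A *route* consists of a nonempty region $R\subseteq\mathcal S\setminus\{g\}$ and a policy $\sigma$ of ordinary actions that leaves $R$ almost surely. Its cost $D^\sigma(s)$ is the expected time to leave $R$, plus $L$ times the probability of leaving at a state other than $g$. Set

$$D=\max_{s\in R}D^\sigma(s),\qquad m=\frac1{1-\rho},$$

where $\rho$ is the spectral radius of $P_{\sigma,R}$, the transition matrix of $\sigma$ restricted to $R$. The relaxation time $m$ equals 1 if the route never revisits a state. Nothing is assumed about other actions or about states outside $R$. If the goal can be reached almost surely from everywhere, one may take $D^\sigma$ to be the optimal expected hitting time.

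**Theorem 2.** *Consider a finite environment with a wait action and a route such that*

$$H>28m,\qquad \delta:=2\varepsilon+\frac{840(D+H)^2}{LH}\le1.$$

*Then every $\varepsilon$-equilibrium satisfies $\hat d\le(1+\delta)(D^\sigma+H)$ on $R$.*

The proof is in Appendix B. We have not optimized these constants. Theorems 1 and 2 together give the following.

**Corollary.** *Suppose that the budget is geometric, $s\in R$, $\varepsilon\to0$, $m+D^2/L=o(H)$ and $H=o(D^\sigma(s))$. Then every $\varepsilon$-equilibrium with waiting satisfies*

$$J(s)\le(e+o(1))\,D^\sigma(s).$$

### 5.3 Existence and Convergence

**Theorem 3.** *Let $\varepsilon\in(0,1]$, and consider any finite environment with a wait action.*

1. *An $\varepsilon$-equilibrium exists. Whenever Algorithm 1 converges, its limit is one.*
2. *With a move counter of any size $N$, Algorithm 1 converges almost surely.*
3. *In that case, for every route of the original environment that meets the hypotheses of Theorem 2, the limit satisfies*
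$$\hat d(s,0)\le(1+\delta)(D^\sigma(s)+H)+29L\,(1-28/H)^{-N}\,\|P_{\sigma,R}^N\|_\infty\qquad(s\in R).$$

The last term decays exponentially in $N$, because $\rho<1-28/H$. Theorem 1 applies to the limit without change. The proof is in Appendix C.

## 6 Lower Bounds

We now ask three questions. **(1)** Does the cumulative objective suffice without waiting? **(2)** Can the constant $e$ be reduced? **(3)** Can the discount horizon be shorter?

**Theorem 4.** *Let the budget be geometric.*

1. *Let $8\le D\le L$ and $H\le D^2/8$. There are environments without a wait action, with a deterministic $D$-step route from $s_0$, whose unique exact equilibrium has arbitrarily small $h(s_0)$.*
2. *Let $H=o(D)$ and $D=o(L)$. There are environments with a wait action, a deterministic $D$-step route from $s_0$, and an exact equilibrium with $\hat d(s_0)\le D$ and $J(s_0)\ge(e-o(1))D$.*
3. *Let $20\le L$ and $D\le L$. In each of the following cases there is an environment with a wait action, a route from $s_0$ with parameters $D$ and $m$, and an exact equilibrium with $J(s_0)\ge L/10$:*
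   - *(a) $m=D$ and $H\le m/501$;*
   - *(b) $m=1$ and $H\le D^2/(500L)$.*

Here $D$ is an integer. The constructions are in Appendix D. Part 3 shows that, when $L$ is much larger than $D$, a guarantee for all equilibria requires a horizon of order at least $m+D^2/L$.

The examples separate two errors caused by conditioning. It is optimistic when it discards failures, and waiting limits this error even for greedy descent. It is pessimistic when it gives extra weight to slow but reliable outcomes. Accumulating the distance divides this second error by $H$ at each step, which keeps it from compounding along a long route.

## 7 Conclusion

We showed that distances fitted to arrival times alone can support reliable goal reaching in finite stochastic environments. A simulated wait action forces equilibrium policies to express risk as delay. For geometric budgets and the range of horizons in the Corollary, the worst-case price is a factor of $e$.

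The analysis assumes a single goal and on-policy distances that satisfy (2) at every state, so it leaves out exploration and general function approximation. Our convergence proof uses exact evaluation and a move counter, and it gives no rate. Whether damped DDL converges without the counter remains open.

# Appendices

## A Waiting Limits Optimism

In this appendix we prove Theorem 1. Write $P=P_\pi$ and $\Delta=V-PV$. By (4), $\Delta\ge0$. The identity $V=(1-\gamma)\hat d+\gamma PV$ gives

$$\hat d=V+(H-1)\Delta=PV+H\Delta.\tag{5}$$

In particular $V\le\hat d$.

Let $A(t)=\sum_{k=1}^t w(k)$. Then $tw(t)\le A(t)\le\min(t,L)$, where $tw(t)$ is read as 0 at $t=\infty$. By (1), $L-A(t)\le Lw(t)$, that is,

$$w(t)\ge1-A(t)/L.\tag{6}$$

Since $h=\mathbb E\,w(T)$, $u=\mathbb E[Tw(T)]$ and $J=\mathbb E\,A(T)$, we obtain

$$1-h\le J/L,\qquad u\le J,\qquad u\le\min(d,L)\le\hat d.\tag{7}$$

**Proof of Theorem 1.**

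**Part 1.** Define

$$\psi(t)=\sum_{k>t}\big(\min(k,L)-L/4\big)\,w(k),\qquad\psi(\infty)=0,\qquad G(s)=\mathbb E_s\,\psi(T).$$

We have $\min(k,L)\,w(k)\ge A(k)\big(A(k)-A(k-1)\big)\ge\tfrac12\big(A(k)^2-A(k-1)^2\big)$. Summing over $k\le t$ gives

$$\psi(0)-\psi(t)\ge\tfrac12A(t)^2-\tfrac L4A(t).\tag{8}$$

Taking $t=\infty$ shows that $\psi(0)\ge L^2/4$, and the definition gives $\psi(0)\le3L^2/4$. The summands of $\psi$ are first nonpositive and then nonnegative, so $\psi\ge0$ and $G\ge0$.

At $s\ne g$, the Markov property gives $PG=\mathbb E\,\psi(T-1)$. Therefore

$$PG-G=\mathbb E\big[(\min(T,L)-L/4)\,w(T)\big]\le\min(u,Lh)-hL/4\le h(\hat d-L/4).$$

Set $\Psi=G/\psi(0)+4V/L$, so that $\Psi(g)=1$. Suppose that $\Psi$ has a minimum smaller than 1, attained at $s$. Then $s\ne g$ and $V(s)<L/4$. Using (5), at this state

$$0\le P\Psi-\Psi\le\frac{h\,(V-L/4)}{\psi(0)}+\Delta\Big(\frac{h(H-1)}{\psi(0)}-\frac4L\Big).$$

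The coefficient of $\Delta$ is strictly negative, because $H-1<L$ and $\psi(0)\ge L^2/4$. Hence $h(s)=0$ and $\Delta(s)=0$. But then $V(s)=\hat d(s)=L$, a contradiction. Thus $\Psi\ge1$ everywhere, and

$$\psi(0)-G\le4\psi(0)V/L\le3LV.$$

Together with (8), this gives $\mathbb E[A(T)^2]/L\le6V+J/2$. By (6),

$$u\ge\mathbb E[A(T)w(T)]\ge J-\mathbb E[A(T)^2]/L\ge J/2-6V.$$

So $J\le2u+12V$, and both $u$ and $V$ are at most $\hat d$.

**Part 2.** Put $\eta=(H-1)/L$, so that $0\le\eta\le\beta<1$. Define

$$f=\mathbb E\,\beta^T,\qquad r=\mathbb E[T\beta^T]/L,\qquad v=V/L.$$

Summing the geometric series gives $J=L(1-f)$. At $s\ne g$ we have $f=\beta h$ and $r=\beta u/L$, and the Markov property gives $Pf=h$ and $Pr=(u-h)/L$.

For $\lambda\in[\eta,1]$, let $K(\lambda)=(1+\eta)e^{1-\lambda}-1$. Then

$$K+K'=-1,\qquad K\ge1-\lambda+\eta,\qquad\lambda K\ge\eta.\tag{9}$$

The second relation follows from $e^{1-\lambda}\ge2-\lambda$. The third follows from the second and $\lambda(1-\lambda+\eta)-\eta=(\lambda-\eta)(1-\lambda)\ge0$. Define

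$$\Psi_\lambda=-(1-\lambda)(1-f)+r+K(\lambda)\,v,\qquad\mu(\lambda)=\min_s\Psi_\lambda(s).$$

Since $\Psi_\lambda(g)=0$ for all $\lambda$, we have $\mu\le0$. Since $\Psi_1\ge0$, we have $\mu(1)=0$.

We claim that, for every $\lambda$, some minimizing state satisfies

$$\Psi_\lambda+\partial_\lambda\Psi_\lambda\le0.\tag{10}$$

If $\mu(\lambda)=0$, the goal is such a state. Otherwise let $s\ne g$ be a minimizer. At $s$,

$$0\le L(P\Psi_\lambda-\Psi_\lambda)=u/L-\lambda h-K\Delta.\tag{11}$$

Suppose first that $\hat d(s)=L$. Then $v=1-\eta\Delta$ by (5), and $K\Delta\le u/L$ by (11). Hence

$$\Psi_\lambda(s)\ge K-(1-\lambda)+(\beta-\eta)\,u/L\ge0,$$

contrary to $\mu(\lambda)<0$.

So $\hat d(s)<L$. By (2), $h>0$ and $x:=d/L\le\hat d/L=v+\eta\Delta$. Now (11) reads $K\Delta\le h(x-\lambda)$, which implies $x\ge\lambda$. By (7), $\lambda h\le xh=u/L\le1-f$. Using (9),

$$x-v\le\eta\Delta\le\lambda K\Delta\le\lambda h(x-\lambda)\le(1-f)(x-\lambda).$$

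Since $r=fx$ and $K+K'=-1$,

$$\Psi_\lambda+\partial_\lambda\Psi_\lambda=\lambda(1-f)+fx-v=(x-v)-(1-f)(x-\lambda)\le0.$$

This proves (10).

The function $e^\lambda\mu(\lambda)$ is a minimum of finitely many smooth functions, so it is Lipschitz. At any interior point where it is differentiable, its derivative equals that of each function attaining the minimum. By (10) it is therefore nonincreasing. As $\mu(1)=0$, we conclude that $\mu(\eta)\ge0$.

Finally, $r$ and $v$ are at most $\hat d/L$, so $\Psi_\eta\ge0$ gives

$$(1-\eta)J\le(1+K(\eta))\,\hat d=(1+\eta)e^{1-\eta}\,\hat d\le e\,\hat d.\qquad\blacksquare$$

## B Comparison with a Route

**Proof of Theorem 2.** The condition $\delta\le1$ implies $H\le L$, so Theorem 1 applies. We keep the notation of Appendix A.

**Part 1.** We first bound how fast $V$ can decrease under $\pi$. For $t\ge1$ we have $tw(t)\le1+(t-1)w(t-1)$, so $u\le1+Pu$. Iterating and using $u\le\hat d$ gives $u\le t+P^t\hat d$. Average over $t\ge1$ with weights $(1-\gamma)\gamma^{t-1}$, which have mean $H$. This yields

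$$u\le H+PV\le Y:=V+H.\tag{12}$$

Let $B=(1-h)\hat d$. By (2),

$$\hat d\le u+\varepsilon+B.\tag{13}$$

By (7), $B\le J\hat d/L\le J$. Theorem 1 and (12) give $J\le14V+2H\le14Y$. Then (13) gives $\hat d\le15V+3H+\varepsilon\le15Y$. Consequently

$$B\le\varphi(Y),\qquad\varphi(y)=\min\{14y,\ 210y^2/L\}.$$

The function $\varphi$ is increasing on $[0,\infty)$. It is 28-Lipschitz, because its quadratic branch is used only for $y\le L/15$. Finally, (5), (12) and (13) give

$$\Delta\le1+(\varepsilon+B)/H.\tag{14}$$

**Part 2.** Extend $D^\sigma$ by 0 at $g$ and by $L$ at the other states outside $R$. Then $D^\sigma=1+P_\sigma D^\sigma$ on $R$. Let

$$Z=V-(1+\delta)D^\sigma,\qquad Z_+=\max(Z,0).$$

Since $V\le L$ and $V(g)=0$, the function $Z_+$ vanishes outside $R$. On $R$ we have $Y\le2(D+H)+Z_+$, and hence

$$B\le840(D+H)^2/L+28Z_+=(\delta-2\varepsilon)H+28Z_+.\tag{15}$$

By (4), (14) and (15), on $R$,

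$$V=PV+\Delta\le P_\sigma V+1+\delta+28Z_+/H.$$

Subtracting $(1+\delta)D^\sigma=(1+\delta)(1+P_\sigma D^\sigma)$ gives $Z\le P_\sigma Z+28Z_+/H$. Therefore

$$(1-28/H)\,Z_+\le P_{\sigma,R}\,Z_+\quad\text{on }R.\tag{16}$$

Also, (12), (13) and (15) give

$$\hat d\le V+H+\varepsilon+B\le(1+\delta)(D^\sigma+H)+29Z_+\quad\text{on }R.\tag{17}$$

Iterating (16) $n$ times and using $Z_+\le L$ gives

$$Z_+\le L\,(1-28/H)^{-n}\,\|P_{\sigma,R}^n\|_\infty.$$

The right side tends to zero, since $\rho=1-1/m<1-28/H$. So $Z_+=0$, and (17) proves the theorem. $\blacksquare$

## C Existence and Convergence

**Proof of Theorem 3.** Each probability $\Pr_s(T=t)$ is a polynomial in $\pi$. Since $w(t)\to0$ and $tw(t)\to0$, the series for $h$ and $u$ converge uniformly in $\pi$. The estimate (3) equals $(u+\varepsilon)/\max\{h,(u+\varepsilon)/L\}$. Hence both it and $V$ are continuous on the compact set of policies.

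**Part 1.** Map $\pi$ to the set of policies supported, at every state, on the minimizers of $P_aV$, with waiting included. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, every such correspondence from a compact convex subset of Euclidean space to itself has a fixed point. A fixed point satisfies (4).

Now suppose that $\pi_k\to\pi$ in Algorithm 1, so that $V_k\to V$. An action that does not minimize $P_aV(s)+\xi(s,a)$ is chosen only finitely often. Its probability tends to zero, because $\sum_k\alpha_k=\infty$. As $\xi\ge0$,

$$P_\pi V(s)\le\min_a\{P_aV(s)+\xi(s,a)\}.$$

Since $\xi\le\varepsilon$ and $\xi(s,\text{wait})=0$, this implies (4).

**Part 2.** We use downward induction on the counter. At level $N$ there is only one action. Suppose that the policies at all levels above $n$ converge almost surely, and fix $z=(s,n)$. The evolution of the higher levels depends only on their own perturbations, on which we condition.

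For each ordinary action, $P_aV_k(z)$ converges to a number $Q_a$ that does not depend on $\xi(z,\cdot)$. Almost surely, $Q_a+\xi(z,a)$ has a unique minimizer $a^*$ among ordinary actions. Eventually $a_k(z)$ is always $a^*$ or wait, and the probabilities of all other actions tend to zero. It remains to show that $p_k=\pi_k(a^*\mid z)$ converges.

Let $F_a(p)$ be the value of $V(z)-Q_a$ for the policy that takes $a$ at $z$ with probability $p$, waits there otherwise, and equals the limit policy at higher levels. Each $F_a$ is continuous and does not depend on $\xi(z,\cdot)$. Only countably many of its level sets can contain a nondegenerate interval. So almost surely $F=F_{a^*}-\xi(z,a^*)$ vanishes identically on no such interval. By uniform continuity,

$$V_k(z)-P_{a^*}V_k(z)-\xi(z,a^*)=F(p_k)+o(1).$$

For large $k$, the algorithm chooses $a^*$ when the left side is positive, and waits when it is negative.

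Suppose that $\liminf p_k<\limsup p_k$. Strictly between these values there is a nondegenerate compact interval $I$ on which $F$ has constant sign and is bounded away from zero. For large $k$, whenever $p_k\in I$, the next step moves in the direction of that sign. Since $|p_{k+1}-p_k|\le\alpha_k\to0$, the sequence eventually cannot cross $I$ in the opposite direction. But it must cross $I$ infinitely often in both directions. This contradiction completes the induction.

**Part 3.** The limit is an $\varepsilon$-equilibrium of the finite environment with the counter. Repeat Appendix B with $Z(s,n)=V(s,n)-(1+\delta)D^\sigma(s)$. Inequality (17) is unchanged. For $n<N$ the actions of $\sigma$ are available, and (16) becomes

$$(1-28/H)\,Z_+(\cdot,n)\le P_{\sigma,R}\,Z_+(\cdot,n+1).$$

Apply this $N$ times, use $Z_+(\cdot,N)\le L$, and substitute in (17). $\blacksquare$

## D Constructions

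In this appendix the budget is geometric and $\varepsilon=0$. As before, $f=\mathbb E\,\beta^T$ and $J=L(1-f)$. Away from the goal, $J=1+\beta P_\pi J\ge P_\pi J$. We use three components.

*Dead ends.* An absorbing non-goal state has $f=0$ and $\hat d=V=L$. We read $fd$ as 0 there.

*Hesitation.* Suppose that a state takes an action $a$, which always leaves it, with probability $p\in(0,1]$, and waits otherwise. Put $\theta=1/(1-\beta(1-p))$, which can take any value in $[1,L)$. The holding time $M$ is geometric, with $\mathbb E\,\beta^M=1-\theta/L$ and $\mathbb E[M\beta^M]=\theta\,\mathbb E\,\beta^M$. With $Q=P_aV$, it follows that

$$f=\Big(1-\frac\theta L\Big)P_af,\qquad d=\theta+\frac{P_a(fd)}{P_af},\qquad V-Q=\frac{(1-\gamma)(\hat d-Q)}{1-\gamma+\gamma p}.\tag{18}$$

If $a$ is a best ordinary action, then (4) holds at this state whenever $\hat d=Q$, and also whenever $p=1$ and $\hat d\ge Q$. For the risky state of Section 4.3 we have $d=\theta$ and $Q=(1-q)L$, so indifference requires $\theta=(1-q)L$.

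*Corridors.* Let $c_k$ lead deterministically to $c_{k-1}$, with $c_0=g$ and $k\le L$. Always advancing gives $\hat d(c_k)=k$ and $V(c_k)=(1-\gamma)\sum_t\gamma^t(k-t)_+\le k$, so (4) holds. Moreover,

$$V(c_k)\ge k-H+1,\qquad V(c_k)\ge\frac k2\big(1-e^{-k/(2H)}\big)\ge\frac{k^2}{2k+4H}.\tag{19}$$

The first bound drops the positive part. The second keeps the terms with $t\le k/2$.

**Proof of Theorem 4.**

**Part 1.** From $s_0$ the agent can move to $c_{D-1}$ or to $\ell_1$. For $i\le n$, the only action at $\ell_i$ reaches $g$ with probability $\nu^i$ and leads to $\ell_{i+1}$ otherwise. The state $\ell_{n+1}$ is a dead end.

As $\nu\to0$ with $n$ fixed, $d(\ell_i)\to1$ for every $i\le n$. Hence $V(\ell_1)\to1+\gamma^n(L-1)$. On the other hand, $4H\le D^2/2<(D-1)(D-3)$ for $D\ge8$, so (19) gives $V(c_{D-1})>1$.

Choose $n$ large and then $\nu$ small. Moving to $\ell_1$ is then strictly better, and $s_0$ is the only state with a choice. The unique equilibrium has $h(s_0)\le\nu/(1-\nu)$.

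**Part 2.** Put

$$b=D-H-1,\qquad n=\lfloor b/2\rfloor,\qquad x_0=b/L,\qquad\omega=(1-x_0)/n,\qquad x_i=x_0+i\omega.$$

We may assume that $n\ge1$ and $x_0\le1/2$. Let $z_n$ be a dead end. For $i<n$, the ordinary action at $z_i$ leads to $z_{i+1}$ with probability $q_i=x_i/x_{i+1}$, and to $g$ otherwise.

We show by downward induction that the waiting probabilities can be chosen so that

$$\hat d(z_i)=V(z_i)=Lx_i,\qquad j_i:=1-f(z_i)=x_i(1+\omega)^{n-i}.$$

This holds at $i=n$. If it holds at $i+1$, then at $z_i$ we have $Q=Lx_i$, $P_af=1-q_ij_{i+1}$ and $P_a(fd)=Lx_i(1-j_{i+1})$. By (18), $d=Q$ for

$$\theta=Lx_i\,\frac{j_{i+1}(1-q_i)}{1-q_ij_{i+1}}.$$

This value is feasible. Indeed $\theta\le Lx_i<L$, and $j_{i+1}\ge x_{i+1}$ gives $\theta\ge Lx_i\omega\ge b/(2n)\ge1$. With this choice (4) holds, $V(z_i)=Lx_i$, and

$$f(z_i)=(1-x_i)(1-q_ij_{i+1})+x_i(1-j_{i+1})=1-q_ij_{i+1}(1+\omega).$$

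This completes the induction.

Let $s_0$ choose between $c_{D-1}$ and $z_0$. By (19), $V(c_{D-1})\ge D-H>b=V(z_0)$. Moving to $z_0$ at once gives $\hat d(s_0)=b+1\le D$, and satisfies (4). Finally,

$$J(s_0)\ge J(z_0)=b\Big(1+\frac{1-x_0}{n}\Big)^n=(e-o(1))D.$$

The same bound holds when only real steps are counted. It suffices to build the waiting probability at each $z_i$ into its ordinary action.

**Part 3.** For each $Q\in[2,L/10]$ we construct an action $a$, called a *$Q$-gamble*, whose successor states satisfy (4). It has $P_aV=Q$, and a state that always takes it satisfies

$$V\ge Q+\frac{Q^2}{50LH},\qquad J\ge Q.\tag{20}$$

Let $x\in[0.4Q/L,\ Q/L]$, so that $x\le1/10$. The action leads to two new states $y$ and $y'$ with equal probability.

- At $y$, the ordinary action leads to a dead end with probability $2x$ and to $g$ otherwise. Hesitation with $\theta=2xL\ge1$ gives $\hat d=V=2xL$ and $f=(1-2x)^2$.
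- At $y'$, the ordinary action reaches $g$ with the probability $p$ corresponding to $\theta=3xL$, and stays at $y'$ otherwise. Always taking it gives $\hat d=3xL$, $f=1-3x$ and $0\le V\le3xL$. Its value $(1-p)V$ is at most that of waiting.

Thus $P_aV$ is continuous in $x$ and lies in $[xL,\ 2.5xL]$. By the intermediate value theorem, some $x$ in the stated range gives $P_aV=Q$. Since $f(y')-f(y)=x-4x^2\ge x/2$, a state that always takes $a$ has

$$d=1+2.5xL+xL\,\frac{f(y')-f(y)}{2\big(f(y)+f(y')\big)}\ge2.5xL+\frac{x^2L}{8}\ge Q+\frac{Q^2}{50L}.$$

Also $d\le1+3xL\le L$, so $\hat d=d$, and (18) with $p=1$ gives the first bound in (20). The second follows from $J\ge P_aJ\ge2.5xL\ge Q$.

*Case (a).* Give $s_0$ an $(L/10)$-gamble, and an action that reaches $g$ with probability $1/m$ and stays at $s_0$ otherwise. The latter is a route on $R=\{s_0\}$ with cost and relaxation time both equal to $m$. If the policy always gambles, (20) gives $V(s_0)\ge Q\big(1+1/(500H)\big)$. The route action then has value $(1-1/m)V(s_0)\ge Q$, because $m\ge500H+1$. So gambling is an equilibrium, and $J(s_0)\ge L/10$.

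*Case (b).* The hypotheses imply $D\ge500H$. Take a corridor with $s_0=c_D$, and let $k_0=\lceil D/2\rceil$. The policy advances at $c_k$ for $k\le k_0$, so $V(c_{k_0})\ge D/4$ by (19). For $k=k_0+1,\dots,D$ in turn, add at $c_k$ a $Q_k$-gamble with

$$Q_k=\min\{V(c_{k-1}),\ L/10\},$$

and let the policy take it. By (20), the $Q_k$ are nondecreasing and at least 2. The gamble is at least as good as advancing or waiting, so this is an equilibrium.

Suppose that $Q_D<L/10$. Then $Q_k=V(c_{k-1})$ for all $k>k_0$, and (20) gives

$$\frac1{V(c_{k-1})}-\frac1{V(c_k)}\ge\frac1{50LH+V(c_{k-1})}\ge\frac1{51LH}.$$

There are $D-k_0\ge0.49D$ such indices. Summing over them and using $D^2\ge500LH$ yields

$$\frac4D\ge\frac{0.49D}{51LH}\ge\frac{4.8}{D},$$

a contradiction. Hence $Q_D=L/10$, and $J(s_0)\ge L/10$ by (20). $\blacksquare$
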